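# Minimax Sample Complexity for Online Constrained MDPs with More Than One Initial State

Claude

*Autonomous unpublished manuscript*

## Abstract

A safe policy usually has to be safe from more than one starting condition. For constrained Markov decision processes (CMDPs) with a single initial state, Liu, Li and Yang show that $\tilde O(SAH^3/\varepsilon^2)$ episodes suffice under relaxed feasibility and $\tilde O(SAH^5/(\varepsilon^2\zeta^2))$ under strict feasibility, where $\zeta$ is the Slater constant. We determine how far these results extend when the returned policy, a mixture of Markov policies as in their work, must be feasible from each of several initial states.

Already with two initial states, the minimax rate under relaxed feasibility is $\tilde\Theta(S^2AH^3/\varepsilon^2)$, which is the rate of reward-free exploration. Under strict feasibility it is
$$\tilde\Theta\Big(\frac{S^2AH^4}{\varepsilon^2\zeta}+\frac{SAH^5}{\varepsilon^2\zeta^2}\Big).$$
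The lower bounds hold even when one Markov policy is optimal from both initial states, and they extend to a generative model. The upper bounds hold for any number of initial states. If mixtures are forbidden, strict feasibility has no finite sample complexity.

## 1 Introduction

A vehicle controller is switched on in many traffic situations, and a treatment protocol is applied to patients who arrive in different conditions. A safety constraint that holds only on average over these situations may fail badly in one of them. It is therefore natural to require that one policy respect the budget of a CMDP [2] from every admissible initial state.

Without constraints, a second initial state costs only a constant factor. One Markov policy is optimal from all states, and the minimax rate remains $\tilde\Theta(SAH^3/\varepsilon^2)$ episodes [4, 5]. Liu, Li and Yang [1] obtain this same rate for CMDPs under **relaxed feasibility**, and $\tilde O(SAH^5/(\varepsilon^2\zeta^2))$ under **strict feasibility**. They conclude that a constraint is statistically free when small violations are tolerated, and that online access is as good as a generative model. Their regret is written with an episode-dependent initial state, but their sample complexity bounds concern one fixed initial state. This leads to the following question:

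*Do these rates survive when the learned policy must be safe from **two** initial states, and if not, what replaces them?*

We answer this question up to logarithmic factors.

- **Relaxed feasibility.** The minimax rate is $\tilde\Theta(S^2AH^3/\varepsilon^2)$ episodes. A constraint alone is free, and so is a second initial state, but together they cost a factor $S$. This holds even if one Markov policy is promised to be optimal from both initial states.

- **Strict feasibility.** The minimax rate is $\tilde\Theta(\Phi)$ episodes, where
$$\Phi:=\frac{S^2AH^4}{\varepsilon^2\zeta}+\frac{SAH^5}{\varepsilon^2\zeta^2}.$$
The strict rate of [1] thus extends to all initial states at once when $\zeta\lesssim H/S$, and it is unattainable when $\zeta\gg H/S$.

- **Generative model.** In both settings the minimax number of queries is $H$ times the number of episodes. The equivalence of the two access models therefore survives.

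- **Mixtures are indispensable.** If the output must be a single randomized Markov policy, strict feasibility has no finite sample complexity, even with five states and $\zeta=\Omega(H)$.

The lower bounds concern the output class of [1], namely mixtures of Markov policies. A policy that records its initial state escapes them, because it can be trained separately for each start. On our hard instances this one bit of memory adds nothing to the optimal value, yet it saves a factor of up to $S$ in samples. Our upper bounds are statistical, and we make no claim of computational efficiency.

**Notation.** For a distribution $p$ and a vector $v$, write $pv=\sum_zp(z)v(z)$ and $\mathbb V(p,v)=pv^2-(pv)^2$. Total variation distance and Kullback–Leibler divergence are denoted TV and KL. The symbols $O$ and $\Omega$ hide universal constants, and a tilde also hides logarithms.

## 2 Related Work

**Constrained MDPs.** Vaswani, Yang and Szepesvári [3] proved minimax bounds for both feasibility settings in discounted CMDPs with a generative model. The online episodic case is treated in [1], and factored models in [9]. With one initial state and a fixed number of constraints, the leading term remains linear in $S$ [8]. It is classical that constrained optimal policies depend on the initial state [2, 6], and [7] studies this dependence quantitatively. We are not aware of an earlier lower bound superlinear in $S$ for our problem.

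**Reward-free exploration and uniform evaluation.** Learning for all reward functions at once takes $\tilde\Theta(S^2AH^3/\varepsilon^2)$ episodes [10, 11, 13]. Those lower bounds use exponentially many rewards, revealed after exploration. Ours uses one reward and one cost, which are known in advance and equal to each other.

Our relaxed upper bound is essentially the reward-free bound of [11]. The strict upper bound needs a localized evaluation guarantee. The closest one we know is due to Yin, Bai and Wang [14] and covers policies within $\sqrt H/S$ of the empirical optimum in supremum norm. Ours covers every policy, with an error that depends on its expected excess cost.

**Latent MDPs.** One policy must also serve several populations in latent MDPs with context revealed in hindsight. The upper and lower regret bounds of [15] for that model differ by a factor of up to $\sqrt S$.

**Distribution testing.** Estimating the distance to uniformity requires nearly linearly many samples in the support size [16, 17, 18]. Lemma 1 is a version of this known fact. Its proof uses moment matching [19, 20] and the paired perturbations of [21].

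## 3 Problem Setup

An instance consists of a finite-horizon CMDP $(\mathcal S,\mathcal A,H,P,r,c,b)$, with $S$ states and $A$ actions, and a nonempty set $\mathcal S_1\subseteq\mathcal S$ of initial states. Only the transition laws $P_{s,a,h}$ are unknown. Rewards $r_h(s,a)$ and costs $c_h(s,a)$ lie in $[0,1]$, and $b\in(0,H]$. For a Markov policy $\pi$ and a function $g$, let
$$V^\pi_{h,g}(s)=\mathbb E_{P,\pi}\Big[\sum_{i=h}^Hg_i(s_i,a_i)\,\Big|\,s_h=s\Big].$$

Let $\Pi$ be the set of mixtures of deterministic Markov policies. The component is drawn before the episode, independently of the initial state, and $V^\pi_{1,g}$ extends to $\Pi$ by linearity. Randomized Markov policies belong to $\Pi$, since all their actions can be drawn in advance. The optimization problem is
$$J^*=\max_{\pi\in\Pi}\ J(\pi):=\frac1{|\mathcal S_1|}\sum_{s\in\mathcal S_1}V^\pi_{1,r}(s)\qquad\text{s.t.}\qquad V^\pi_{1,c}(s)\le b\ \text{ for all }s\in\mathcal S_1.\tag{1}$$
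For $|\mathcal S_1|=1$ this is the problem of [1]. We write $\pi^*$ for a solution.

Let $W_h(s)=\min_\pi V^\pi_{h,c}(s)$, with $W_{H+1}=0$. One deterministic Markov policy $\pi_c^*$ attains all these minima. Put $\zeta_s=b-W_1(s)$. The Slater constant is $\zeta=\min_{s\in\mathcal S_1}\zeta_s$, and we assume $\zeta\ge0$.

We call an instance **aligned** if one Markov policy solves, simultaneously for all $s\in\mathcal S_1$, the ordinary CMDP started at $s$. In that case $J^*$ is the average of the optimal values used as benchmarks in [1].

The learner returns $\bar\pi\in\Pi$ with one of two goals.

**Relaxed feasibility:**
$$J(\bar\pi)\ge J^*-\varepsilon\quad\text{and}\quad V^{\bar\pi}_{1,c}(s)\le b+\varepsilon\ \text{ for all }s\in\mathcal S_1.\tag{2}$$

**Strict feasibility:**
$$J(\bar\pi)\ge J^*-\varepsilon\quad\text{and}\quad V^{\bar\pi}_{1,c}(s)\le b\ \text{ for all }s\in\mathcal S_1.\tag{3}$$

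With online access, the learner chooses the initial state of each episode from $\mathcal S_1$ and may behave arbitrarily during training. If two initial states are instead drawn uniformly at random, waiting for the desired one doubles the expected number of episodes. With a generative model, each query returns a sample from a chosen $P_{s,a,h}$. Lower bounds refer to the expected number of episodes or queries on the worst instance.

## 4 Methodology

We first explain why the argument for one initial state does not extend. For a fixed multiplier $\lambda$, the greedy policy for $r-\lambda c$ is computed backward in time. Early transitions therefore influence late decisions only through the scalar $\lambda$, which [1] rounds to a grid before taking a union bound.

With initial states $x$ and $y$ there are two multipliers. Let $\mu^x_h$ and $\mu^y_h$ be the state distributions from the two starts. The Lagrangian scores action $a$ at state $z$ by
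$$\mu^x_h(z)\,Q_{h,r-\lambda_xc}(z,a)+\mu^y_h(z)\,Q_{h,r-\lambda_yc}(z,a).$$
The best action now depends on the ratio $\mu^x_h(z)/\mu^y_h(z)$, so one number per state passes from early to late steps. When $r=c$, the policy is effectively a Neyman–Pearson test between the two populations. Our hard instances force the learner to search many actions for one that makes a good test possible. Assessing a single action is nearly as expensive as learning its whole transition law.

**Ladders.** We repeat in time the tree construction of [5, 10]. Let $m=2^d$ be the largest power of two not exceeding $S/8$, and set
$$D=\lfloor H/2\rfloor,\qquad L=\Big\lfloor\frac{H/2-2}{d+1}\Big\rfloor .$$
A *ladder with exit mass* $q\in(0,1/2]$ consists of a complete binary tree with $m$ leaves and an absorbing *end state*. The process enters the root at step 2 and runs through at most $L$ stages of $d+1$ steps each.

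In each stage the process descends the tree, going left under action 1 and right otherwise, and then takes an action at a leaf. We call a leaf–action pair an *arm*, so there are $mA$ arms. When arm $j$ is pulled in stage $\ell$, the process *exits* with probability
$$\frac{q}{L-(\ell-1)q}\le\frac{2q}{L}$$
and moves to an *outcome* state drawn from a distribution $p_{\ell,j}$. Otherwise it returns to the root, or moves to the end state if $\ell=L$. Whatever the policy, a process that enters the ladder exits in stage $\ell$ with probability exactly $q/L$.

Outcomes are reached by step $H/2$, which leaves time for one more transition. Rewards and costs are paid only in absorbing states during the last $D$ steps. All unspecified transitions are fixed arbitrarily, and unreachable states are added to make the total $S$.

**Planting.** Let $\Lambda_0$ and $\Lambda_1$ be priors on outcome distributions. In each stage, choose a *planted* arm $j^*_\ell$ uniformly. Draw $p_{\ell,j_\ell^*}$ from $\Lambda_1$ and every other $p_{\ell,j}$ from $\Lambda_0$, all independently. Let $F(\pi)$ be the expected fraction of stages in which a deterministic policy drawn from $\pi$ would pull the planted arm.

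The priors are *$n$-close* if drawing $p$ from either prior, and then $n$ independent samples from $p$, gives two sample laws within total variation $1/20$. Lemma 2 shows that achieving $F\ge3/4$ then requires $\Omega(LmAn/q)$ episodes or $\Omega(L^2mAn/q)$ queries.

**The algorithm.** For strict feasibility, estimating every policy's cost to accuracy $\varepsilon\zeta/H$ would give only $\tilde O(S^2AH^5/(\varepsilon^2\zeta^2))$. We improve on this by splitting a policy's cost-to-go into the fixed function $W$ and a nonnegative excess, in the spirit of [22]. The first part needs no uniformity over policies. For a feasible policy started at $s$, the second part has mean at most $\zeta_s$, so a multiplicative error guarantee suffices.

For exploration we turn the $1/N$ bonuses of [11] into stopping probabilities, a device related to the truncated models of [12]. Hats denote quantities computed with the empirical kernel.

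> **Algorithm 1.** Input: $K,\varepsilon,\delta$. Set $\iota=\log(6SAH(K+1)/\delta)$.
>
> For $k=1,\dots,K$:
>
> 1. Let $N_h(s,a)$ be the current visit counts and $\hat P$ the empirical kernel. Put $\beta_h(s,a)=\min\{1,8S\iota/N_h(s,a)\}$. Unvisited triples have $\beta=1$ and an arbitrary transition law.
> 2. Starting from $\Psi_{H+1}=0$, compute
> $$\Psi_h(s)=\max_a\big\{\beta_h(s,a)+(1-\beta_h(s,a))\hat P_{s,a,h}\Psi_{h+1}\big\}.$$
> 3. Run the greedy policy $\pi^k$ from a state $s_1^k\in\arg\max_{s\in\mathcal S_1}\Psi_1(s)$.
>
> With the final $\hat P$, put $\hat\zeta_s=b-\min_\pi\hat V^\pi_{1,c}(s)$ and
> $$b'_s=b+\frac\varepsilon2\quad\text{(relaxed)},\qquad b'_s=b-\frac{\varepsilon}{4H}\hat\zeta_s\quad\text{(strict)}.$$
> Return a maximizer $\bar\pi\in\Pi$ of $\hat J$ subject to $\hat V^\pi_{1,c}(s)\le b'_s$ for all $s\in\mathcal S_1$. If there is none, return any policy.

## 5 Main Results and Analysis

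We prove the lower bounds first and then the matching upper bounds. Supporting lemmas are in the appendix.

### 5.1 Lower bounds

For a sufficiently large universal constant $C$, Theorems 1 and 2 assume
$$S\ge C,\qquad A\ge2,\qquad H\ge C\log S,\qquad 0<\varepsilon\le\frac{H}{C\log S}.\tag{4}$$
Under these conditions $m=\Theta(S)$, $D=\Theta(H)$ and $L=\Theta(H/\log S)$.

**Theorem 1 (Lower bound for relaxed feasibility).** *Assume (4). A learner that achieves (2) with probability at least $2/3$ on every aligned instance with two initial states needs*
$$\Omega\Big(\frac{S^2AH^3}{\varepsilon^2\log^2S}\Big)\ \text{episodes},\qquad\text{or}\qquad\Omega\Big(\frac{S^2AH^4}{\varepsilon^2\log^3S}\Big)\ \text{queries to a generative model.}$$

*Proof.* We keep $q\in(0,1/2]$ general for later use. The outcomes are the $2m$ states in $[m]\times\{\pm1\}$, and $u$ is the uniform distribution on them. Put $\alpha=128\varepsilon/D$.

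Lemma 1 gives $t\in(0,1/4]$ and $n$-close priors with $n=\Omega(m/(\alpha^2\log m))$. Under both priors, $p(i,1)+p(i,-1)=1/m$ for all $i$. Moreover,
$$\mathrm{TV}(p,u)\le t-\alpha\ \text{ under }\Lambda_0,\qquad t\le \mathrm{TV}(p,u)\le t+\alpha/4\ \text{ under }\Lambda_1.\tag{5}$$

*The instance.* Let $\mathcal S_1=\{x,y\}$, $r=c$ and $b=D/4$.

- State $y$ leads to a planted ladder with exit mass $q$.
- State $x$ leads to a second ladder with exit mass $1/2$, all of whose arms have distribution $u$.
- The two ladders share their outcome states. At an outcome, action 1 ("accept") leads to an absorbing state $\top$. Every other action leads to an absorbing state $\bot$.
- In each of the last $D$ steps, $\top$ pays $1$ and the end state of the ladder of $y$ pays $(\frac14-q(\frac12-t))/(1-q)\in[0,1]$. All other payoffs are zero.

This uses $6m+4\le S$ states. Only the arms of the ladder of $y$ depend on the random draw.

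A deterministic Markov policy determines, for each stage $\ell$, an arm $j_\ell$ in the ladder of $y$ and an acceptance indicator $\phi_\ell$ on outcomes. The same $\phi_\ell$ applies from both initial states. Define
$$X=\frac1L\sum_\ell u\phi_\ell,\qquad Y=\frac1L\sum_\ell p_{\ell,j_\ell}\phi_\ell,$$
and extend these to $\Pi$ by linearity. Writing $V$ for the common reward and cost value, we have
$$V(x)=b+\tfrac D2\big(X-\tfrac12\big),\qquad V(y)=b+qD\big(Y-\tfrac12+t\big).\tag{6}$$

*The instance is aligned.* In stage $\ell$, pull the planted arm. With $p=p_{\ell,j^*_\ell}$, accept outcome $z$ with probability
$$\phi_\ell(z)=\frac12+\frac{t}{2\,\mathrm{TV}(p,u)}\,\mathrm{sign}\big(u(z)-p(z)\big).$$
This lies in $[0,1]$ by (5). The signs cancel within each pair, so $u\phi_\ell=1/2$. Also $(u-p)\phi_\ell=t$. Hence this Markov policy has $V(x)=V(y)=b$. Since $r=c$, it is optimal from each initial state, and $J^*=b$.

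*Success requires finding planted arms.* We have $(u-p)\phi\le\mathrm{TV}(p,u)$ for every indicator $\phi$. So (5) gives, for every $\pi\in\Pi$,
$$X-Y\le t-\alpha+\tfrac54\alpha F(\pi).$$
Since $8\varepsilon/D=\alpha/16$, it follows that
$$X-Y\ge t-8\varepsilon/D\quad\Longrightarrow\quad F(\pi)\ge3/4.\tag{7}$$

Now take $q=1/2$. If $\bar\pi$ satisfies (2), then $V(y)\le b+\varepsilon$ and $V(x)+V(y)\ge2b-2\varepsilon$, so $V(x)\ge b-3\varepsilon$. By (6),
$$X\ge\tfrac12-6\varepsilon/D,\qquad Y\le\tfrac12-t+2\varepsilon/D.$$
Thus $F(\bar\pi)\ge3/4$ by (7). Lemma 2, with $n=\Omega(SH^2/(\varepsilon^2\log S))$, gives both bounds. ∎

Theorem 1 separates constrained from unconstrained learning by a factor $\tilde\Omega(S)$.

Memory removes this separation only if it reveals the initial state. Suppose the deployed policy sees its whole history but cannot distinguish $x$ from $y$, or one ladder from the other. The trajectory is deterministic until it exits, so a deterministic history-dependent policy again amounts to one arm and one acceptance indicator per stage. The proof then applies unchanged.

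**Theorem 2 (Lower bound for strict feasibility).** *Assume (4) and $0<\zeta\le H/C$. Suppose a learner achieves (3) with probability at least $2/3$ on every aligned instance with two initial states and Slater constant $\zeta$. Then it needs $\Omega(\Phi/\log^2S)$ episodes, or $\Omega(H\Phi/\log^3S)$ queries to a generative model.*

*Proof.* It suffices to treat the two terms of $\Phi$ separately.

*First term.* Use the instance of Theorem 1 with
$$q=\frac{\zeta}{D(1/2-t)}\le\frac{4\zeta}{D}\le\frac12 .$$
Never accepting minimizes the cost. By (6), $\zeta_x=D/4$ and $\zeta_y=\zeta$, so the Slater constant is $\zeta$.

If $\bar\pi$ satisfies (3), then $V(y)\le b$ and $V(x)\ge b-2\varepsilon$. Therefore $Y\le\frac12-t$ and $X\ge\frac12-4\varepsilon/D$, and (7) gives $F(\bar\pi)\ge3/4$. Since $1/q=\Omega(H/\zeta)$, Lemma 2 gives the bounds of Theorem 1 multiplied by $H/\zeta$.

*Second term.* We adapt the idea of [3] that a small cost error is expensive to repair. At either initial state, action 1 enters a common planted ladder with $q=1/2$. Every other action *quits* to an absorbing state with reward $0$ and total cost $b-\zeta$, where $b=D/4$.

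The outcomes are two absorbing states $\top$ and $\bot$. Both outcomes and the end state pay reward $1$ in each of the last $D$ steps. Among these three, only $\top$ has a cost, also $1$ per step. Let
$$p(\top)=\tfrac12\ \text{ under }\Lambda_1,\qquad p(\top)=\tfrac12+\alpha'\ \text{ under }\Lambda_0,\qquad\alpha'=16\varepsilon\zeta/D^2.$$
The divergence of the second law from the first is at most $4\alpha'^2$. By Pinsker's inequality, the priors are $n$-close for $n=\lfloor1/(800\alpha'^2)\rfloor=\Omega(H^4/(\varepsilon\zeta)^2)$.

Entering and pulling the planted arms gives reward $D$ and cost $b$. So the instance is aligned, $J^*=D$, and the Slater constant is $\zeta$.

If $\bar\pi$ satisfies (3), then at some initial state $s$ it quits with probability $w\le\varepsilon/D$. Feasibility at $s$ gives
$$0\ge V^{\bar\pi}_{1,c}(s)-b\ge-w\zeta+\frac{\alpha'D}{2}\big(1-F(\bar\pi)-w\big).$$
Hence $1-F(\bar\pi)\le\varepsilon/D+1/8\le1/4$. Lemma 2 now gives $\Omega(SAH^5/(\varepsilon^2\zeta^2\log S))$ episodes, or $\Omega(SAH^6/(\varepsilon^2\zeta^2\log^2S))$ queries. ∎

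With one initial state, every mixture has the same values as some Markov policy [2]. With two initial states this fails, and the difference affects learnability.

**Theorem 3 (Strict feasibility requires mixtures).** *Let $S=5$, $A=3$, $H\ge3$ and $\varepsilon<(H-2)/8$. Consider aligned instances with two initial states and $\zeta=(H-2)/2$. Suppose that on each of them a learner returns a randomized Markov policy satisfying (3) with probability at least $2/3$. Then its worst-case expected sample size is infinite.*

*Proof.* The states are $x,y,z,\top,\bot$, with $\mathcal S_1=\{x,y\}$ and the last two absorbing. Let $r=c$ equal $1$ at $\top$ for $h\ge3$ and $0$ elsewhere. Put $b=(H-2)/2$. For $i\in\{1,2\}$ and $\eta\in(0,1/4)$, instance $i$ has the following transitions.

- From $x$, the process moves to $z$ or $\bot$ with equal probability.
- At $z$, action 1 leads to $\top$ and the other actions lead to $\bot$.
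- At $y$, action 3 leads to $z$. Actions $i$ and $3-i$ lead to $\top$ with probabilities $1/2$ and $1/2+\eta$ respectively, and otherwise to $\bot$.

Zero cost is achievable from both initial states, so $\zeta=b$. Playing $i$ at $y$ and $1$ at $z$ gives value $b$ from both, so the instance is aligned and $J^*=b$.

Let a Markov policy satisfy (3), and let $\phi$ be its probability of action 1 at $z$ in step 2. Then $b\phi=V(x)\ge b-2\varepsilon$, so $\phi>1/2$. At $y$, action 3 therefore costs $2b\phi>b$. Action $3-i$ also costs more than $b$, and action $i$ costs exactly $b$. The policy must therefore play $i$ at $y$ with probability one.

The learner thus distinguishes the two instances. Each episode or query contributes $O(\eta^2)$ to the divergence between its transcripts, so it needs $\Omega(\eta^{-2})$ samples in expectation. Let $\eta\to0$. ∎

### 5.2 Matching upper bounds

In this subsection $\mathcal S_1$ is arbitrary, the instance need not be aligned, $\varepsilon\in(0,H]$ and $\delta\in(0,1)$. Put
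$$\omega=720\,S^2AH\iota^2/K.$$
Suppose $\omega\le1$. Lemma 5 shows that, with probability at least $1-\delta$, the following hold for all $\pi\in\Pi$, $s\in\mathcal S_1$, $g\in\{r,c\}$ and $\theta\in(0,1/2]$:
$$\big|\hat V^\pi_{1,g}(s)-V^\pi_{1,g}(s)\big|\le3H\sqrt\omega,\tag{8}$$
$$\big|\hat V^\pi_{1,c}(s)-V^\pi_{1,c}(s)\big|\le2\theta\big(V^\pi_{1,c}(s)-W_1(s)\big)+\frac{2H\omega}{\theta}+2H\sqrt{\frac\omega S}.\tag{9}$$

**Theorem 4 (Sample complexity of Algorithm 1 for relaxed feasibility).** *With $K=\tilde O(S^2AH^3/\varepsilon^2)$ episodes, Algorithm 1 achieves (2) with probability at least $1-\delta$.*

*Proof.* Choose $K$ so that $3H\sqrt\omega\le\varepsilon/2$. By (8), $\pi^*$ satisfies the empirical constraints, so $\hat J(\bar\pi)\ge J^*-\varepsilon/2$. Applying (8) to the reward and cost of $\bar\pi$ gives (2). ∎

**Theorem 5 (Sample complexity of Algorithm 1 for strict feasibility).** *Let $\zeta>0$. With $K=\tilde O(\Phi)$ episodes, Algorithm 1 achieves (3) with probability at least $1-\delta$.*

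*Proof.* Put $\theta=\varepsilon/(16H)$ and choose $K$ so that
$$\omega\le\min\Big\{\frac{\theta^2\zeta}{4H},\ \frac{S\theta^2\zeta^2}{16H^2}\Big\}.$$
This holds once $K/\iota^2$ exceeds a universal constant times $\Phi$. The last two terms of (9) then sum to at most $\theta\zeta$.

Fix $s\in\mathcal S_1$. Write $G(\pi)=V^\pi_{1,c}(s)-W_1(s)\ge0$ and $\hat G(\pi)=\hat V^\pi_{1,c}(s)-W_1(s)$. By (9),
$$(1-2\theta)G(\pi)-\theta\zeta_s\le\hat G(\pi)\le(1+2\theta)G(\pi)+\theta\zeta_s.\tag{10}$$
Minimizing over $\pi$ gives $|\hat\zeta_s-\zeta_s|\le\theta\zeta_s$. The empirical constraint at $s$ reads
$$\hat G(\pi)\le\zeta_s-4\theta\hat\zeta_s,$$
and its right side lies between $(1-5\theta)\zeta_s$ and $(1-3\theta)\zeta_s$.

*Feasibility.* If $\pi$ satisfies the empirical constraint, then (10) gives $(1-2\theta)G(\pi)\le(1-2\theta)\zeta_s$. This says $V^\pi_{1,c}(s)\le b$.

*Optimality.* The mixture $\pi'=(1-8\theta)\pi^*+8\theta\pi_c^*$ has $G(\pi')\le(1-8\theta)\zeta_s$. By (10), $\hat G(\pi')\le(1-5\theta)\zeta_s$. This holds for every $s\in\mathcal S_1$, so $\pi'$ is empirically feasible. Since $\zeta\le H$, we have $\sqrt\omega\le\theta/2$, and (8) gives
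$$J(\bar\pi)\ge J(\pi')-6H\sqrt\omega\ge J^*-8\theta H-3\theta H\ge J^*-\varepsilon.\qquad∎$$

A generative model simulates an episode with $H$ queries. Theorems 4 and 5 therefore match Theorems 1 and 2 in both access models, up to logarithmic factors, throughout the parameter ranges of the lower bounds.

## A Lower Bound Analysis

**Lemma 1 (Close priors).** *There is a universal constant $C'$ with the following property. If $m\ge C'$ and $0<\alpha\le1/(C'\log m)$, there exist $t\in(0,1/4]$ and priors $\Lambda_0,\Lambda_1$ satisfying (5). Both are supported on distributions with $p(i,1)+p(i,-1)=1/m$ for all $i$, and they are $n$-close for an integer $n=\Omega(m/(\alpha^2\log m))$.*

*Proof.* Let $k$ be the smallest even integer with $2^k\ge60m$. Take $\nu_0,\nu_1$ from Lemma 6. Put $e_v=\int|\xi|\,d\nu_v$ for $v\in\{0,1\}$, and $g=e_1-e_0=\Omega(1/k)$. Set $\gamma=5\alpha/(2g)$, which is at most $1/2$ when $C'$ is large.

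Draw $\xi_1,\dots,\xi_m$ independently from $\nu_v$ and define
$$p(i,\sigma)=\frac{1+\gamma\sigma\xi_i}{2m},\qquad\text{so that}\qquad\mathrm{TV}(p,u)=\frac{\gamma}{2m}\sum_i|\xi_i|.$$
Let $\Lambda_v$ be the law of $p$ conditioned on $\big|\frac1m\sum_i|\xi_i|-e_v\big|\le g/10$. Then (5) holds with $t=\frac\gamma2(e_1-g/10)\in(0,1/4]$.

By Hoeffding's inequality, each conditioning event fails with probability at most $2e^{-mg^2/50}\le1/60$. It therefore suffices to show that the two unconditioned sample laws are within total variation $1/60$.

Under both laws, the first coordinates of the $n$ samples are uniform and independent of $\xi$. Condition on them, and let $n_i$ be the number equal to $i$. The sign vectors for different $i$ are then independent. With respect to the uniform law on $\{\pm1\}^{n_i}$, the $i$-th vector has density
$$f_v(\sigma)=\sum_{T\subseteq[n_i]}\gamma^{|T|}\Big(\int\xi^{|T|}\,d\nu_v\Big)\prod_{j\in T}\sigma_j .$$
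The moments agree up to order $k$ and differ by at most 2 beyond it. Parseval's identity gives
$$\tfrac12\|f_1-f_0\|_1\le\tfrac12\|f_1-f_0\|_2\le\Big(\sum_{l>k}\binom{n_i}{l}\gamma^{2l}\Big)^{1/2}.$$

We have $\mathbb E\binom{n_i}l=\binom nlm^{-l}\le(en/(ml))^l$. Choose $n=\lfloor mk/(4e\gamma^2)\rfloor$. The expected sum inside the root is then at most $\sum_{l>k}4^{-l}\le4^{-k}$. By Jensen's inequality and summation over $i$, the total variation is at most $m2^{-k}\le1/60$. Finally, $n=\Omega(mkg^2/\alpha^2)=\Omega(m/(\alpha^2\log m))$. ∎

**Lemma 2 (Finding planted arms).** *Consider a random instance that is fixed except for one planted ladder with exit mass $q$ and $n$-close priors, where $n\ge1$ and $mA\ge10$. Suppose a learner achieves $F(\bar\pi)\ge3/4$ with probability at least $2/3$. Averaged over the instance, it uses at least $LmAn/(40q)$ episodes, or at least $L^2mAn/(80q)$ queries, in expectation.*

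*Proof.* Draw a deterministic policy from $\bar\pi$ and let $j_\ell$ be its arm in stage $\ell$. Then
$$\frac1L\sum_\ell\Pr(j_\ell=j^*_\ell)=\mathbb EF(\bar\pi)\ge\frac12.\tag{11}$$
Give each pair $(\ell,j)$ an infinite list of independent samples from $p_{\ell,j}$, and let each exit read the next entry of the relevant list. The experiment is a deterministic function of these lists and of auxiliary randomness independent of the instance. Let $T_\ell$ be the number of entries read from the lists of stage $\ell$, and put $B=mAn/10$.

Fix $\ell$. Let $\mathbb P_j$ be the law of the experiment given $j^*_\ell=j$. Let $\mathbb P_0$ be its law when all arms of stage $\ell$ are drawn from $\Lambda_0$ and the other stages are unchanged. Let $E_j$ be the event that one of the following occurs:

- more than $n$ of the first $\lfloor B\rfloor$ entries read in stage $\ell$ come from arm $j$;
- the experiment ends with $j_\ell=j$, having read at most $n$ entries from the list $(\ell,j)$.

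Whether $E_j$ occurs does not depend on the entries of the list $(\ell,j)$ after the first $n$. Under both $\mathbb P_j$ and $\mathbb P_0$, the other lists and the auxiliary randomness are independent of this list and have the same law. Hence $\mathbb P_j(E_j)\le\mathbb P_0(E_j)+1/20$.

At most $B/n+1$ of the events $E_j$ can occur together. Also, $j_\ell=j$ and $T_\ell\le B$ together imply $E_j$. Therefore
$$\Pr(j_\ell=j_\ell^*)\le\Pr(T_\ell>B)+\frac{B/n+1}{mA}+\frac1{20}\le\frac{\mathbb ET_\ell}{B}+\frac14.$$
With (11), this gives $\sum_\ell\mathbb ET_\ell\ge LmAn/40$.

Conditionally on the past, an episode reads at most one entry and does so with probability at most $q$. A query reads an entry with probability at most $2q/L$. Both claims follow. ∎

## B Upper Bound Analysis

Let $\sigma_h^2(s,a)=\mathbb V(P_{s,a,h},W_{h+1})$. Apply Lemma 7(i) and (ii) to the first $n$ samples of each triple $(s,a,h)$, for each $n\le K$. Since $\log(n+1)\le\iota$, the divergence exceeds $2S\iota/n$ with probability at most $e^{-\iota}$. The total failure probability is at most $3SAHKe^{-\iota}\le\delta/2$. Outside this event, at all times and at all triples with $\beta=\beta_h(s,a)<1$,
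$$\mathrm{KL}(\hat P_{s,a,h}\|P_{s,a,h})\le\frac\beta4,\qquad\big|(\hat P_{s,a,h}-P_{s,a,h})W_{h+1}\big|\le\sqrt{\frac{\sigma_h^2(s,a)\beta}{4S}}+\frac{H\beta}{8S}.\tag{12}$$

Fix a deterministic Markov policy $\pi$ and $s\in\mathcal S_1$. In the *stopped process*, the trajectory halts at step $h$, before the transition, with probability $\beta_h(s_h,a_h)$. Let $I_h$ indicate that it has not halted at steps $1,\dots,h$, with $I_0=1$.

Write $\mathbb Q$ and $\hat{\mathbb Q}$ for the laws of the stopped process under $P$ and $\hat P$. Write $\mathbb E$ and $\hat{\mathbb E}$ for the corresponding expectations, and $U$ and $\hat U$ for the halting probabilities. Suppressing the arguments $(s_h,a_h)$, we have
$$\hat{\mathbb E}\sum_hI_h\beta_h\le\hat{\mathbb E}\sum_hI_{h-1}\beta_h=\hat U.\tag{13}$$

**Lemma 3 (Exploration).** *With probability at least $1-\delta$, (12) holds and, after $K$ episodes, every such pair $(\pi,s)$ satisfies*
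$$\hat U\le\omega,\qquad U\le\tfrac94\omega,\qquad\mathrm{KL}(\hat{\mathbb Q}\|\mathbb Q)\le\omega/4.$$

*Proof.* Transitions occur only where $\beta<1$. On the event (12), the chain rule and (13) give $\mathrm{KL}(\hat{\mathbb Q}\|\mathbb Q)\le\hat U/4$ at all times. Lemma 7(iii) then gives $|\sqrt U-\sqrt{\hat U}|\le\frac12\sqrt{\hat U}$. Hence
$$\hat U\le4U,\qquad U\le\tfrac94\hat U.$$

Let a superscript $k$ denote quantities before episode $k$. The algorithm chooses $(\pi^k,s_1^k)$ to maximize $\hat U^k$. Moreover, $U^k(\pi,s)$ is nonincreasing in $k$, because $\beta^k$ is. So for every $k\le K$,
$$\hat U^{K+1}(\pi,s)\le4U^k(\pi,s)\le9\hat U^k(\pi^k,s_1^k)\le36\,U^k(\pi^k,s_1^k).\tag{14}$$

Define $\rho_k=1-\prod_h(1-\beta_h^k(s_h^k,a_h^k))\in[0,1]$. Its conditional mean given the past is $\bar\rho_k=U^k(\pi^k,s_1^k)$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the variable $\exp\sum_k(\bar\rho_k/2-\rho_k)$ has mean at most 1. Thus, with probability at least $1-\delta/2$,
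$$\sum_k\bar\rho_k\le2\sum_k\rho_k+2\iota.$$
Each triple is visited at most once per episode, so
$$\sum_k\rho_k\le\sum_{k,h}\beta^k_h(s^k_h,a^k_h)\le SAH\big(1+8S\iota(1+\log K)\big)\le9S^2AH\iota^2.$$
Therefore $\sum_k\bar\rho_k\le20S^2AH\iota^2$. Averaging (14) over $k$ gives $\hat U^{K+1}\le\omega$, and the other two bounds follow. ∎

**Lemma 4 (Change of measure).** *Work on the event of Lemma 3. Let $f\ge0$ satisfy $V^\pi_{h,f}\le B$ at all states and steps, where $B>0$, and put $Z_f=\sum_hI_hf_h$. For every $\theta\in(0,1/2]$,*
$$|\hat{\mathbb E}Z_f-\mathbb EZ_f|\le2\theta\,\mathbb EZ_f+\frac{B\omega}{4\theta}.$$

*Proof.* We use the classical moment argument of Kac and Khas'minskii. Let $Z_h=\sum_{i\ge h}I_if_i$, and let $\mathcal F_h$ be the history through the halting decision at step $h$. Then $\mathbb E[Z_h\mid\mathcal F_h]\le B$. Telescoping gives
$$Z_h^n=\sum_{i\ge h}(Z_i^n-Z_{i+1}^n)\le n\sum_{i\ge h}I_if_iZ_i^{n-1}.$$
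Condition the $i$-th summand on $\mathcal F_i$. Induction on $n$ yields
$$\mathbb E[Z_h^n\mid\mathcal F_h]\le n!\,B^{n-1}\,\mathbb E[Z_h\mid\mathcal F_h].$$
For $\lambda=\pm\theta/B$, expanding the exponential therefore gives
$$\log\mathbb Ee^{\lambda Z_f}\le\lambda\,\mathbb EZ_f+|\lambda|\frac{\theta}{1-\theta}\,\mathbb EZ_f.$$
By Lemma 7(iv), $\lambda\hat{\mathbb E}Z_f\le\omega/4+\log\mathbb Ee^{\lambda Z_f}$. Rearranging for both signs of $\lambda$ proves the claim. ∎

**Lemma 5 (Uniform and localized evaluation).** *If $\omega\le1$, then (8) and (9) hold on the event of Lemma 3.*

*Proof.* By linearity and the triangle inequality, it suffices to treat deterministic $\pi$.

For (8), note that $V^\pi_{1,g}(s)-\mathbb EZ_g\in[0,HU]$, and likewise under $\hat P$. Since $Z_g\in[0,H]$, Pinsker's inequality bounds the error by
$$H\sqrt{\omega/8}+\tfrac94H\omega\le3H\sqrt\omega.$$

For (9), define the excess cost
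$$\Delta_h(s,a)=c_h(s,a)+P_{s,a,h}W_{h+1}-W_h(s)\ge0.$$
Then $V^\pi_{h,\Delta}=V^\pi_{h,c}-W_h\in[0,H]$. The function $\hat R_h=\hat V^\pi_{h,c}-W_h$ takes values in $[-H,H]$ and satisfies, at the action chosen by $\pi$,
$$\hat R_h=\Delta_h+(\hat P-P)W_{h+1}+\hat P\hat R_{h+1}.$$
Unrolling this identity until the process halts gives
$$\hat R_1(s)=\hat{\mathbb E}Z_\Delta+\hat{\mathbb E}\sum_hI_h(\hat P-P)W_{h+1}+\hat{\mathbb E}\sum_h(I_{h-1}-I_h)\hat R_h(s_h).$$
The last term has absolute value at most $H\hat U$. Similarly, $V^\pi_{1,c}(s)-W_1(s)-\mathbb EZ_\Delta\in[0,HU]$. Hence
$$\big|\hat V^\pi_{1,c}(s)-V^\pi_{1,c}(s)\big|\le|\hat{\mathbb E}Z_\Delta-\mathbb EZ_\Delta|+\hat{\mathbb E}\sum_hI_h\big|(\hat P-P)W_{h+1}\big|+\tfrac{13}4H\omega.\tag{15}$$
By Lemma 4 with $B=H$, the first term is at most $2\theta(V^\pi_{1,c}(s)-W_1(s))+H\omega/(4\theta)$.

For the second term, use $W_h(s)\le1+P_{s,a,h}W_{h+1}$ and $0\le W\le H$ to obtain
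$$\sigma_h^2(s,a)\le P_{s,a,h}W_{h+1}^2-W_h(s)^2+2H.$$
Telescoping shows $V^\pi_{h,\sigma^2}\le2H^2$. Lemma 4 with $\theta=1/2$ then gives $\hat{\mathbb E}Z_{\sigma^2}\le5H^2$. By (12), (13) and the Cauchy–Schwarz inequality, the second term of (15) is at most
$$\sqrt{\frac{5H^2\omega}{4S}}+\frac{H\omega}8 .$$
Since $\frac1{4\theta}+\frac18+\frac{13}4\le\frac2\theta$ for $\theta\le1/2$, inequality (9) follows. ∎

## C Useful Lemmas

**Lemma 6 (Moment matching; [20, Lemma 1]).** *For every even $k\ge2$ there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree up to order $k$ and which satisfy*
$$\int|\xi|\,d\nu_1-\int|\xi|\,d\nu_0=2\delta_k.$$
*Here $\delta_k$ is the error of best uniform approximation of $|\xi|$ on $[-1,1]$ by polynomials of degree at most $k$. By Bernstein's approximation theorem, $\delta_k=\Theta(1/k)$.*

**Lemma 7 (Standard inequalities).** *Let $\hat p$ be the empirical law of $n$ independent samples from a distribution $p$ on $S$ points. Let $\mu,\mu'$ be distributions on a finite set.*

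*(i) (Method of types; [23, Theorem 11.2.1].) For $x>0$, $\Pr(\mathrm{KL}(\hat p\|p)>x)\le(n+1)^Se^{-nx}$.*

*(ii) (Bernstein.) For fixed $v\in[0,H]^S$, with probability at least $1-2e^{-\iota}$,*
$$|(\hat p-p)v|\le\sqrt{2\mathbb V(p,v)\iota/n}+H\iota/n.$$

*(iii) (Hellinger and Pinsker.) For every event $E$, $(\sqrt{\mu(E)}-\sqrt{\mu'(E)})^2\le\mathrm{KL}(\mu'\|\mu)$. Also, $2\,\mathrm{TV}(\mu,\mu')^2\le\mathrm{KL}(\mu'\|\mu)$.*

*(iv) (Donsker–Varadhan.) For every real function $Z$, $\mathbb E_{\mu'}Z\le\mathrm{KL}(\mu'\|\mu)+\log\mathbb E_\mu e^Z$.*
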